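**Research Article**

Claude

*Autonomous unpublished manuscript*

# The Exact Number of Strongly Monotone Factors for a Class of Twist Operators in Hilbert Spaces

Resolvent methods for implicit variational inequalities assume that a Lipschitz operator is strongly monotone with respect to a composition $H(g-m)$. This makes it a composition of three strongly monotone Lipschitz operators. We ask whether further factors keep enlarging the class. For bounded linear bijections of an infinite-dimensional real Hilbert space, five factors suffice, and five is sharp. For nonlinear operators the hierarchy never stops. In every real Hilbert space of dimension at least two, a slowly varying periodic twist through angles ranging from $-\theta$ to $\theta$, about a subspace of codimension two, needs exactly $\lfloor 2\theta/\pi\rfloor+1$ factors. A logarithmic spiral about such a subspace has no finite factorization, even if linear bijections may be inserted freely. The same method shows that Kuiper's contractibility theorem fails in every even degree for the bi-Lipschitz bijections of an infinite-dimensional Hilbert space, taken with the Lipschitz norm.

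## 1. Introduction

Strong monotonicity is the usual way to reduce a variational problem to the contraction principle, as Zarantonello [1] did for operator equations in 1960. In 2003, Fang and Huang [2] required instead that the operator be strongly monotone with respect to an auxiliary strongly monotone Lipschitz operator $H$. In 2008, Liu, Kang, and Ume [3] used strong monotonicity with respect to a composition $H(g-m)$. These hypotheses say that the operator is a composition of one, two, and three strongly monotone Lipschitz operators, respectively. It is natural to ask whether each new factor admits new operators, and whether all bi-Lipschitz bijections are eventually admitted, up to a linear change of variables.

Related factorizations have been studied elsewhere. In 1975, Ballantine and Johnson [4] described the products of accretive matrices. In 1988, Freedman and He [5] used rotation estimates to bound the number of factors of small distortion needed for the planar logarithmic spiral; the sharp bound is in [6]. In 2018, Bartlett, Evans, and Long [7] factored smooth orientation-preserving bi-Lipschitz maps, on a finite-dimensional ball, into small Lipschitz perturbations of the identity. In 2024, Furuya, Puthawala, de Hoop, and Lassas [8] obtained such a factorization, up to a reflection, on balls of a Hilbert space for a class of bi-Lipschitz $C^1$ compact perturbations of the identity.

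In this paper, we show that every new factor enlarges the class, in every real Hilbert space of dimension at least two. We compute the least number of factors for slowly varying periodic twists, and we exhibit smooth near-isometries for which no number suffices. In the plane, the lower bound is an elementary count of rotation. The difficulty in higher dimensions is that the factors might unwind the twist through the additional directions. Indeed, in infinite dimensions three factors, with uniform constants, reproduce a given bi-Lipschitz operator on any finite set. We overcome this by combining the affine approximation theorem of [9] with repeated ultrapowers.

The method also has a topological consequence. Kuiper [10] proved that the bounded linear bijections of a separable infinite-dimensional Hilbert space form a contractible group. We prove that its bi-Lipschitz bijections fixing the origin, with the Lipschitz norm, have at least continuum many components. Moreover, each of their homotopy groups of positive even degree contains an element of infinite order.

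## 2. Preliminaries

In what follows, $X$ is a real Hilbert space, not necessarily separable, with $\dim X\ge2$. We write $I$ for the identity, $P_Y$ for the orthogonal projection onto a closed subspace $Y$, and $\operatorname{Lip}(A)$ for the least Lipschitz constant of $A$. Products of operators are compositions. An operator $A$ is *strongly monotone with respect to* $B$ if, for some $\alpha>0$,

$$\langle Ax-Ay,\,Bx-By\rangle\ge\alpha\|x-y\|^2,\quad\forall x,y\in X. \tag{2.1}$$

The case $B=I$ is ordinary strong monotonicity. Let $\mathcal M$ be the set of strongly monotone Lipschitz operators from $X$ to $X$. Given a Lipschitz operator $A$, our problem is to find the least $k$ for which

$$A=M_k\cdots M_1,\qquad M_1,\dots,M_k\in\mathcal M. \tag{2.2}$$

The first cases of (2.2) are the following (see Lemma 3.1).

- (A) For $k=1$, it is the hypothesis of [1].
- (B) For $k=2$, it says that $A$ is strongly monotone with respect to some $H\in\mathcal M$, as in [2].
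- (C) For $k=3$, it says that $A$ is strongly monotone with respect to $H(g-m)$ for some $H,\,g-m\in\mathcal M$, as in [3].

We need the following definitions and results.

**Definition 2.1.** Let $k\ge1$ be an integer and let $K\ge1$.

(a1) $\mathcal M_k$ is the set of operators of the form (2.2), and $\mathcal M_\infty=\bigcup_k\mathcal M_k$. The *length* $\ell(A)$ is the least $k$ with $A\in\mathcal M_k$, and is $\infty$ if there is none.

(a2) $\mathcal N_k$ is the set of products $\Lambda_kM_k\cdots\Lambda_1M_1$, where each $M_j\in\mathcal M$ and each $\Lambda_j$ is a bounded linear bijection of $X$.

(a3) $A$ is *$K$-bi-Lipschitz* if $K^{-1}\|x-y\|\le\|Ax-Ay\|\le K\|x-y\|$ for all $x,y\in X$.

(a4) $\mathcal G$ is the set of bi-Lipschitz bijections of $X$ that fix $0$, with the metric $\operatorname{Lip}(F-F')$.

Clearly $\mathcal M_k\subset\mathcal N_k$, and both classes increase with $k$. An extra linear factor on the right would not enlarge $\mathcal N_k$, because $M\Lambda=(\Lambda^*)^{-1}(\Lambda^*M\Lambda)$. If the product (2.2) fixes $0$, we may assume that all its factors do. To see this, replace $M_j$ by $x\mapsto M_j(x+p_{j-1})-p_j$, where $p_0=0$ and $p_j=M_jp_{j-1}$.

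**Definition 2.2.** Let $X=E\oplus Z$ be an orthogonal decomposition with $d=\dim E<\infty$. Let $U$ be a Lipschitz map from $\mathbb R$ to the orthogonal group of $E$. The *twist operator* $S_U$ fixes $Z$ pointwise and is given elsewhere by

$$S_U(z+y)=U(\log\|z\|)\,z+y,\quad z\in E\setminus\{0\},\ y\in Z. \tag{2.3}$$

If $d=2$, we identify $E$ with $\mathbb C$. For a Lipschitz function $\phi:\mathbb R\to\mathbb R$ and $U=e^{i\phi}$, we then write $S_\phi$ for $S_U$. The choice $\phi(t)=\gamma t$ with $\gamma\ne0$ gives a *logarithmic spiral*.

An operator $F\in\mathcal G$ is called *flat* if $F(Z)$ is a closed linear subspace of codimension $d$.

The use of ultrapowers to study Lipschitz maps is classical (see [11]). Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. The ultrapower $\widehat X$ consists of the classes $[x_n]$ of bounded sequences in $X$, two sequences being identified when $\lim_{\mathcal U}\|x_n-x_n'\|=0$. It is a Hilbert space with inner product $\lim_{\mathcal U}\langle x_n,y_n\rangle$. Since $E$ is finite-dimensional, $\widehat X=E\oplus\widehat Z$.

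**Definition 2.3.** Fix $\tau>0$. Given points $o_n\in Z$ and radii $r_n\in e^{\tau\mathbb Z}$, the corresponding *blow-up* replaces $X$ by $\widehat X$, $Z$ by $\widehat Z$, and every Lipschitz operator $F$ on $X$ by

$$\widehat F[x_n]=[F^{(n)}x_n],\qquad F^{(n)}x=r_n^{-1}\big(F(o_n+r_nx)-F(o_n)\big). \tag{2.4}$$

**Lemma 2.4** (see [1, 12]). *An operator $M:X\to X$ belongs to $\mathcal M$ if and only if $\operatorname{Lip}(I-\rho M)<1$ for some $\rho>0$. In that case $M$ is bijective and $M^{-1}\in\mathcal M$. A strongly monotone Lipschitz map from a subset of $X$ into $X$ extends to a member of $\mathcal M$ whose constants depend only on the original ones.*

The last assertion is Kirszbraun's extension theorem applied to $I-\rho M$. The lemma shows in particular that $\mathcal M_\infty$ is a group.

**Lemma 2.5** (see [9]). *Let $h$ be a Lipschitz map from a Hilbert space $Y$ into a finite-dimensional normed space, and let $\varepsilon>0$. There exist $y_0\in Y$, $R>0$, and a bounded linear map $L$ such that*

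$$\|h(y_0+v)-h(y_0)-Lv\|\le\varepsilon R,\quad\forall v\in Y,\ \|v\|\le R. \tag{2.5}$$

## 3. Factorization, exact length, and homotopy

We begin by relating problem (2.2) to relative monotonicity and to the contraction principle.

**Lemma 3.1.** *Let $A:X\to X$ be Lipschitz and let $k\ge1$. The following are equivalent:*

(b1) *$A\in\mathcal M_{k+1}$;*

(b2) *$A$ is strongly monotone with respect to some $B\in\mathcal M_k$;*

(b3) *$I-\rho AB^{-1}$ is a contraction for some $B\in\mathcal M_k$ and $\rho>0$.*

*Proof.* For any bi-Lipschitz bijection $B$, inequality (2.1) holds for some $\alpha>0$ exactly when $AB^{-1}\in\mathcal M$. Now apply Lemma 2.4. $\square$

*Remark 3.2.* In [3, Theorem 3.5] one has $H\in\mathcal M$, and condition (3.12) of that paper forces $\operatorname{Lip}(I-(g-m))<1$. Hence $g-m\in\mathcal M$, and for $N(x,y)=x$ the monotonicity hypothesis imposed there gives $A\in\mathcal M_3$. We study this structural hypothesis without the further numerical restrictions of [3].

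The next two lemmas collect the basic properties of twists and blow-ups.

**Lemma 3.3.** *Every twist $S_U$ belongs to $\mathcal G$, is flat, and is $(1+\operatorname{Lip}(U))$-bi-Lipschitz. Moreover,*

$$S_US_{U'}=S_{UU'},\qquad \operatorname{Lip}(S_U-S_{U'})\le\sup_t\|U(t)-U'(t)\|+\operatorname{Lip}(U-U'). \tag{3.1}$$

*If $d=2$, $|\phi|\le\beta<\pi/2$, and $\operatorname{Lip}(\phi)<\cos\beta$, then $S_\phi\in\mathcal M$.*

*Proof.* Twists preserve $\|z\|$. This gives the product formula, so $S_U^{-1}=S_{U^*}$, and flatness is clear. Let $V$ be a Lipschitz map from $\mathbb R$ to the linear operators on $E$, and let $\|z\|\ge\|z'\|>0$. Since $\|z'\|\log(\|z\|/\|z'\|)\le\|z-z'\|$, we have

$$\big\|V(\log\|z\|)z-V(\log\|z'\|)z'-V(\log\|z\|)(z-z')\big\|\le\operatorname{Lip}(V)\|z-z'\|. \tag{3.2}$$

Taking $V=U$, $U^*$, and $U-U'$ gives the Lipschitz bounds. Taking $V=e^{i\phi}$ shows that $S_\phi$ is strongly monotone with constant $\cos\beta-\operatorname{Lip}(\phi)$. $\square$

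**Lemma 3.4.** *Let $F$ and $F'$ be bi-Lipschitz bijections of $X$. Every blow-up has the following properties.*

(c1) *If $F$ is $K$-bi-Lipschitz, then $\widehat F$ is a $K$-bi-Lipschitz bijection fixing $0$. Also $\operatorname{Lip}(\widehat F-\widehat{F'})\le\operatorname{Lip}(F-F')$.*

(c2) *If $F(F')^{-1}\in\mathcal N_1$, then $\widehat F(\widehat{F'})^{-1}$ belongs to the class $\mathcal N_1$ of $\widehat X$.*

(c3) *If $F$ is flat, then $\widehat F$ is flat.*

(c4) *If $U$ is $\tau$-periodic, then $\widehat{S_U}$ is the twist $S_U$ on $E\oplus\widehat Z$.*

*Proof.* The maps $F^{(n)}$ are $K$-bi-Lipschitz bijections fixing $0$, so they and their inverses preserve boundedness of sequences. Rescaling does not change Lipschitz constants. This proves (c1), and it also shows that

$$\widehat F(\widehat Z)=\{[w_n]:w_n\in F^{(n)}(Z),\ \sup_n\|w_n\|<\infty\}. \tag{3.3}$$

The hypothesis of (c2) says that $\Lambda^{-1}F$ is strongly monotone with respect to $F'$ for some bounded linear bijection $\Lambda$. Inequality (2.1) survives rescaling and passage to the limit. Hence $\widehat\Lambda^{-1}\widehat F$ is strongly monotone with respect to $\widehat{F'}$, which proves (c2).

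If $F$ is flat and $Y=F(Z)$, then $F^{(n)}(Z)=Y$ because $o_n\in Z$. By (3.3), $\widehat F(\widehat Z)=\widehat Y$, which has codimension $d$. This proves (c3).

Finally, $S_U^{(n)}=S_U$ because $o_n\in Z$ and $\log r_n\in\tau\mathbb Z$. This proves (c4). $\square$

We now straighten the images of $Z$ under all the partial products of a factorization. The factors need not become linear on these images. Only the finitely many normal coordinates are approximated.

**Lemma 3.5.** *Let $F_0,\dots,F_k\in\mathcal G$. Suppose that $F_0$ is flat and that $F_jF_{j-1}^{-1}\in\mathcal N_1$ for $1\le j\le k$. Then, for any $\tau>0$, there are $k$ successive blow-ups after which all of $F_0,\dots,F_k$ are flat.*

*Proof.* Let $M\in\mathcal M$ and let $Y$ be a closed subspace. The map $\sigma=P_YM|_Y$ is strongly monotone and Lipschitz on $Y$, so it is a bi-Lipschitz bijection of $Y$. Therefore $M(Y)$ is the graph of a Lipschitz map:

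$$M(Y)=\{y+h(y):y\in Y\},\qquad h=P_{Y^\perp}M\sigma^{-1}:Y\to Y^\perp. \tag{3.4}$$

By (c1)–(c3) and induction, it suffices to treat $k=1$. Write $F_1=\Lambda MF_0$. We have $\widehat{F_1}=\widehat\Lambda\,\widehat{MF_0}$, and composing on the left with a bounded linear bijection preserves flatness. So we may assume that $\Lambda=I$.

Put $Y=F_0(Z)$. Then $F_1(Z)$ is the graph (3.4), and $\dim Y^\perp=d$. Lemma 2.5 provides $y_n\in Y$, $R_n>0$, and linear maps $L_n:Y\to Y^\perp$ with

$$\|h(y_n+v)-h(y_n)-L_nv\|\le n^{-2}R_n,\quad\|v\|\le R_n. \tag{3.5}$$

In particular, $\|L_n\|\le\operatorname{Lip}(h)+1$. Take $o_n=F_1^{-1}(y_n+h(y_n))\in Z$, and choose

$$r_n\in e^{\tau\mathbb Z}\quad\text{with}\quad e^{-\tau}R_n/n\le r_n\le R_n/n. \tag{3.6}$$

Then $F_1^{(n)}(Z)$ is the graph of $h_n(v)=r_n^{-1}(h(y_n+r_nv)-h(y_n))$. By (3.5) and (3.6),

$$\|h_n(v)-L_nv\|\le e^\tau/n,\quad\|v\|\le n. \tag{3.7}$$

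It follows from (3.3) that $\widehat{F_1}(\widehat Z)$ is the graph of the bounded linear map $[v_n]\mapsto\lim_{\mathcal U}L_nv_n$ from $\widehat Y$ to $Y^\perp$. This graph is a closed linear subspace of codimension $d$. $\square$

We can now prove the main estimate. Its bound involves neither the dimension of $X$ nor the constants of the factors.

**Theorem 3.6.** *Let $d=2$, and let $\phi:\mathbb R\to\mathbb R$ be Lipschitz with $e^{i\phi}$ periodic. Suppose that some $F\in\mathcal N_k$ satisfies*

$$\inf_{R>0}\ \frac1R\sup_{\|x\|\le R}\|Fx-S_\phi x\|=0. \tag{3.8}$$

*Then*

$$|\phi(t)-\phi(t')|<k\pi,\quad\forall t,t'\in\mathbb R. \tag{3.9}$$

Condition (3.8) holds, for example, if $F=S_\phi$ near $0$ or if $F-S_\phi$ is bounded.

*Proof.* Let $\tau$ be a period of $e^{i\phi}$. Write $F_0=I$ and $F_j=\Lambda_jM_jF_{j-1}$, with $F_k=F$.

First, we reduce to an exact factorization with flat partial products. Choose $R_n$ so that $\|Fx-S_\phi x\|\le n^{-2}R_n$ for $\|x\|\le R_n$. Blow up with $o_n=0$ and $r_n$ as in (3.6). Then $\|F^{(n)}x-S_\phi x\|\le2e^\tau/n$ for $\|x\|\le n$, so $\widehat F=S_\phi$. Next apply Lemma 3.5. In view of Lemma 3.4, after renaming the space and the operators, we may assume that

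$$F_0=I,\qquad F_j=\Lambda_jM_jF_{j-1},\qquad F_k=S_\phi,\qquad\text{every }F_j\text{ is flat}. \tag{3.10}$$

Put $Z_j=F_j(Z)$ and $E_j=Z_j^\perp$, so that each $E_j$ is a plane. Regard $e^t$ as a point of $E=\mathbb C$. On a fixed compact interval of values of $t$, define

$$x_j(t)=F_j(e^t),\qquad a_j(t)=P_{E_j}x_j(t). \tag{3.11}$$

Since $F_j$ is injective and $e^t\notin Z$, the curve $a_j$ never vanishes.

Next, we claim that for each $j\ge1$ there is a linear isomorphism $\Gamma_j:E_{j-1}\to E_j$ such that

$$\langle\Gamma_j^{-1}a_j(t),\,a_{j-1}(t)\rangle>0,\quad\forall t. \tag{3.12}$$

The set $M_j(Z_{j-1})=\Lambda_j^{-1}Z_j$ is a linear subspace. By (3.4), it is the graph of a bounded linear map $L:Z_{j-1}\to E_{j-1}$. Put

$$\nu=P_{E_{j-1}}-LP_{Z_{j-1}}.$$

The linear maps $\nu:X\to E_{j-1}$ and $P_{E_j}\Lambda_j:X\to E_j$ are surjective and have the same kernel, namely $M_j(Z_{j-1})$. Hence $P_{E_j}\Lambda_j=\Gamma_j\nu$ for an isomorphism $\Gamma_j$.

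Write $x=x_{j-1}(t)$ and $a=a_{j-1}(t)$. The vector $\nu^*a=a-L^*a$ has $E_{j-1}$-component $a$. Thus $y=x-\nu^*a$ lies in $Z_{j-1}$ and differs from $x$. As $\nu M_jy=0$, we obtain

$$\langle\Gamma_j^{-1}a_j(t),a\rangle=\langle\nu(M_jx-M_jy),a\rangle=\langle M_jx-M_jy,\,x-y\rangle>0, \tag{3.13}$$

which proves the claim.

Finally, we count rotation. For a nonvanishing continuous curve $a$ in a plane, let $\omega(a)$ be the maximum minus the minimum of a continuous argument of $a$. By (3.12), continuous arguments of $\Gamma_j^{-1}a_j$ and $a_{j-1}$ can be chosen to differ everywhere by less than $\pi/2$. Therefore

$$\omega(\Gamma_j^{-1}a_j)<\omega(a_{j-1})+\pi. \tag{3.14}$$

A linear isomorphism between planes acts on arguments through a continuous strictly monotone function $\chi$ with $\chi(\vartheta+\pi)=\chi(\vartheta)\pm\pi$. It therefore preserves the inequality $\omega<j\pi$ for every positive integer $j$. Since $\omega(a_0)=0$, induction gives $\omega(a_j)<j\pi$ for $1\le j\le k$. But $E_k=E$ and $a_k(t)=e^{t+i\phi(t)}$. The compact interval was arbitrary, so (3.9) follows. $\square$

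For slowly varying twists, the resulting lower bound on the number of factors is attained.

**Theorem 3.7.** *Let $d=2$, let $\phi$ be Lipschitz, and put $\tilde\phi(t)=\phi\big(\frac12\log(1+e^{2t})\big)$. Let $A$ be either $S_\phi$ or $S_{\tilde\phi}$.*

(d1) *Suppose that $\phi$ is periodic with $\max\phi=-\min\phi=\theta$, and that*

$$\operatorname{Lip}(\phi)<k\cos\frac\theta k,\qquad\text{where }k=\Big\lfloor\frac{2\theta}\pi\Big\rfloor+1. \tag{3.15}$$

*Then $\ell(A)=k$, and $A\notin\mathcal N_j$ for $1\le j<k$.*

(d2) *If $\phi(t)=\gamma t$ with $\gamma\ne0$, then $A$ belongs to no $\mathcal N_j$. Moreover, no member of any $\mathcal N_j$ agrees with $S_\phi$ on a neighborhood of $0$.*

*Consequently, for every $k\in\{1,2,\dots,\infty\}$ and every $\varepsilon>0$, there is a $(1+\varepsilon)$-bi-Lipschitz bijection of $X$, of class $C^\infty$, whose length is exactly $k$.*

*Proof.* We have $\operatorname{Lip}(\tilde\phi)\le\operatorname{Lip}(\phi)$, and for $z\ne0$,

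$$\|S_{\tilde\phi}(z+y)-S_\phi(z+y)\|\le\tfrac12\operatorname{Lip}(\phi)\,|z|\log(1+|z|^{-2})\le\operatorname{Lip}(\phi). \tag{3.16}$$

So (3.8) holds with $F=A$ for both choices of $A$. Theorem 3.6 now gives (d2).

In case (d1), the same theorem shows that $A\in\mathcal N_j$ implies $2\theta<j\pi$, that is, $j\ge k$. Conversely, let $\psi$ be $\phi$ or $\tilde\phi$. Then $|\psi/k|\le\theta/k<\pi/2$ and $\operatorname{Lip}(\psi/k)<\cos(\theta/k)$. By Lemma 3.3, $S_{\psi/k}\in\mathcal M$, so $S_\psi=(S_{\psi/k})^k\in\mathcal M_k$.

For the last assertion, take $\phi(t)=\frac12(k-1)\pi\sin\gamma t$ if $k<\infty$, and $\phi(t)=\gamma t$ if $k=\infty$, with $\gamma>0$ small. The operator

$$S_{\tilde\phi}(z+y)=e^{i\phi(\frac12\log(1+|z|^2))}z+y$$

is smooth, and Lemma 3.3 bounds its distortion. $\square$

We next turn to the topology of $\mathcal G$. Here Lemma 3.5 is also used in codimensions greater than two.

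**Theorem 3.8.** (e1) *Two operators $F,F'\in\mathcal G$ lie in the same component if and only if $F(F')^{-1}\in\mathcal M_\infty$. The space $\mathcal G$ has at least continuum many components.*

(e2) *If $q\ge2$ is even and $q+2\le\dim X$, then $\pi_q(\mathcal G,I)$ contains an element of infinite order.*

*Proof.* If $F'\in\mathcal G$ is $K$-bi-Lipschitz, then Lemma 2.4 gives

$$\operatorname{Lip}(F-F')<K^{-1}\implies F(F')^{-1}\in\mathcal M. \tag{3.17}$$

Hence the cosets $(\mathcal M_\infty\cap\mathcal G)F'$ are open. They are also path connected. Indeed, if $M\in\mathcal M$ fixes $0$, then $((1-t)I+tM)F'$ is a path in the coset from $F'$ to $MF'$, because $\mathcal M$ is convex. The cosets are therefore the components. By (3.1) and (d2), spirals with different values of $\gamma$ lie in different cosets. This proves (e1).

To prove (e2), take $d=q+2$, $\tau=2\pi$, and a unit vector $\xi\in E$. Let $D$ be the closed unit ball of $E\cap\xi^\perp$, and let $\Sigma\cong S^q$ be its boundary sphere. For $s\in\Sigma$, let $U_s(t)$ be the rotation through the angle $t$ from $\xi$ toward $s$ that fixes all vectors orthogonal to both. By (3.1), the map $s\mapsto S_{U_s}$ is continuous from $\Sigma$ to $\mathcal G$. We show that its homotopy class has infinite order. This suffices, since composition on the right with a fixed element is a homeomorphism of $\mathcal G$.

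Suppose that the class has finite order $\kappa\ge1$. Then there are a map $w:\Sigma\to\Sigma$ of degree $\kappa$ and a continuous family $(F_a)_{a\in D}$ in $\mathcal G$ such that

$$F_s=S_{U_{w(s)}},\quad\forall s\in\Sigma. \tag{3.18}$$

By compactness, all the $F_a$ are $K$-bi-Lipschitz for one $K$. Put $\delta=1/(8K)$. By uniform continuity, we can choose $a_0\in\Sigma$ and $a_1,\dots,a_k\in D$ so that $\operatorname{Lip}(F_{a_j}-F_{a_{j-1}})<\delta$ for each $j$ and the open sets

$$V_j=\{a\in D:\operatorname{Lip}(F_a-F_{a_j})<\delta\}$$

cover $D$. By (3.17), Lemma 3.5 applies to $F_{a_0},\dots,F_{a_k}$. Perform its blow-ups on the whole family, keeping the sets $V_j$ fixed. Lemma 3.4 shows that continuity, the constant $K$, the distance bounds, and (3.18) are preserved. We may therefore assume that every $F_{a_j}$ is flat.

*First, we construct a transversal vector field.* Let $P_j$ be the orthogonal projection onto $F_{a_j}(Z)^\perp$. If $V_i\cap V_j\ne\emptyset$, then each unit vector of either of the subspaces $F_{a_i}(Z)$ and $F_{a_j}(Z)$ lies within $2K\delta=1/4$ of the other. Hence $\|P_i-P_j\|\le1/4$.

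Let $(\chi_j)$ be a partition of unity subordinate to $(V_j)$, and put $Q_a=\sum_j\chi_j(a)P_j$. This operator satisfies $0\le Q_a\le I$ and lies within $1/4$ of an orthogonal projection of rank $d$. Its spectrum is therefore contained in $[0,\frac14]\cup[\frac34,1]$, and its spectral subspaces $E_a$ for $[\frac34,1]$ form a vector bundle of rank $d$ over $D$. Since $D$ is contractible, there is a continuous choice of unit vectors $n_a\in E_a$.

Let $v\in E_a$. Since $\sum_j\chi_j(a)\|P_jv\|^2\ge\frac34\|v\|^2$, some $j$ with $a\in V_j$ satisfies $\|P_jv\|\ge\frac34\|v\|$. Write $F_a^{-1}v=z+y$ with $z\in E$ and $y\in Z$. Then

$$\tfrac34\|v\|\le\|F_a(z+y)-F_{a_j}y\|\le\delta\|z+y\|+K\|z\|\le\tfrac18\|v\|+K\|z\|. \tag{3.19}$$

Consequently, the continuous map

$$\Phi(a,t)=e^{-t}P_EF_a^{-1}(e^tn_a),\quad(a,t)\in D\times\mathbb R, \tag{3.20}$$

satisfies $\|\Phi\|\ge1/(2K)$. It also satisfies

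$$\|\Phi(a,t)-\Phi(b,t)\|\le K\|n_a-n_b\|+K^2\operatorname{Lip}(F_a-F_b). \tag{3.21}$$

Thus $\Psi=\Phi/\|\Phi\|$ takes values in the unit sphere $S^{q+1}$ of $E$, and the maps $\Psi(\cdot,t)$, $t\in\mathbb R$, are equicontinuous.

*Next, we compute a degree on the boundary.* For $s\in\Sigma$, the vector $b_s=P_En_s$ has norm $\|\Phi(s,t)\|>0$, and

$$\Phi(s,t)=U_{w(s)}(-t-\log\|b_s\|)\,b_s. \tag{3.22}$$

This is $2\pi$-periodic in $t$. Since $\pi_q(S^{q+1})=0$, the map $s\mapsto b_s$ is homotopic in $E\setminus\{0\}$ to the constant $\xi$. Hence the map $\Sigma\times(\mathbb R/2\pi\mathbb Z)\to S^{q+1}$ induced by $\Psi$ is homotopic to

$$(s,t)\longmapsto(\cos t)\,\xi-(\sin t)\,w(s). \tag{3.23}$$

When $w$ is the identity, (3.23) covers the sphere twice with Jacobian $\pm\sin^qt$. The Jacobian does not change sign because $q$ is even, so the degree is $\pm2$. For our $w$, the degree is therefore $\pm2\kappa$.

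*Finally, we obtain a contradiction.* By the Arzelà–Ascoli theorem, there are integers $i<j$ such that

$$\Delta(a)=\Psi(a,2\pi i)-\Psi(a,2\pi j)$$

has norm less than $1$ throughout $D$. By periodicity, $\Delta$ vanishes on $\Sigma$. The map

$$\Psi(a,t)+\frac{t-2\pi i}{2\pi(j-i)}\,\Delta(a),\qquad 2\pi i\le t\le2\pi j, \tag{3.24}$$

never vanishes, takes equal values at the two endpoints, and agrees with $\Psi$ when $a\in\Sigma$. After normalization, it extends the boundary map from $\Sigma\times(\mathbb R/2\pi(j-i)\mathbb Z)$ to $D\times(\mathbb R/2\pi(j-i)\mathbb Z)$. That boundary map must then have degree zero. Its degree is $\pm2\kappa(j-i)$, a contradiction. $\square$

The last two theorems show that the unbounded lengths of Theorem 3.7 cannot be detected, in infinite dimensions, by linear operators or by finite sets of points.

**Theorem 3.9.** *Let $\dim X=\infty$. Every bounded linear bijection $A$ of $X$ satisfies $\ell(A)\le5$. Equality holds for the reflection $Ax=x-2\langle x,\xi\rangle\xi$, where $\|\xi\|=1$, even though nonlinear factors are allowed.*

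*Proof.* Let $V$ be an orthogonal operator for which $\ker(V+I)$ has even or infinite dimension. Then $V=e^J$ with $J$ skew-adjoint and $\|J\|\le\pi$. To construct $J$, use $\pi$ times an orthogonal complex structure on that kernel, and the principal logarithm from the spectral theorem on its orthogonal complement.

Every orthogonal operator $U$ is a product of two such operators. If $Y=\ker(U-I)$ is infinite-dimensional, write $U=(-I)(-U)$. Otherwise put $V=2P_Y-I$ and write $U=V(VU)$. Here $\ker(V+I)=Y^\perp$ is infinite-dimensional and $\ker(VU+I)=\{0\}$. It follows that there is a $1$-Lipschitz path $(V_t)_{0\le t\le2\pi}$ of orthogonal operators from $I$ to $U$. For $x\neq0$, the angle between $V_tx$ and $V_{t'}x$ is at most $|t-t'|$.

Now let $A=U|A|$ be the polar decomposition. There is $\beta<\pi/2$ such that the angle between $x$ and $|A|x$ is at most $\beta$ for every $x\ne0$. Choose $0<t_0<\pi/2-\beta$, and divide $[t_0,2\pi]$ into four equal parts by points $t_0<t_1<\dots<t_4=2\pi$. Each of the five linear bijections

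$$V_{t_0}|A|,\qquad V_{t_j}V_{t_{j-1}}^{-1}\quad(1\le j\le4) \tag{3.25}$$

turns nonzero vectors through angles bounded by a constant less than $\pi/2$. Each therefore belongs to $\mathcal M$, and applying them in succession gives $A$.

Suppose next that the reflection $A$ equals $M_4M_3M_2M_1$, with all factors in $\mathcal M$ and fixing $0$. Put $B=M_3^{-1}$ and $C=M_4$, and let $\alpha$ be a common strong monotonicity constant for them. For $\lambda\ge0$, let $w_\lambda$ be the solution of $Bw+\lambda Cw=\xi$. Then

$$\alpha(1+\lambda)\|w_\lambda\|\le1,\qquad\alpha\|w_\lambda-w_\mu\|\le|\lambda-\mu|\,\|Cw_\mu\|. \tag{3.26}$$

Hence the function $\lambda\langle Cw_\lambda,\xi\rangle=1-\langle Bw_\lambda,\xi\rangle$ is continuous, vanishes at $\lambda=0$, and tends to $1$ as $\lambda\to\infty$. Choose $\lambda>0$ at which it equals $1/2$, and put $y=ACw_\lambda\ne0$. Then

$$\lambda y=\lambda Cw_\lambda-\xi=-Bw_\lambda.$$

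Since $A^2=I$, we get $M_2M_1y=BC^{-1}Ay=Bw_\lambda=-\lambda y$. Therefore

$$0<\langle M_2M_1y,M_1y\rangle=-\lambda\langle y,M_1y\rangle<0, \tag{3.27}$$

which is impossible. $\square$

**Theorem 3.10.** *Let $\dim X=\infty$, let $A:X\to X$ be $K$-bi-Lipschitz, and let $\Omega\subset X$ be finite. There exist $M_1,M_2,M_3\in\mathcal M$, with constants depending only on $K$, such that $A=M_3M_2M_1$ on $\Omega$.*

*Proof.* We pass through the graph of $A$ in a doubled space, a familiar device used for invertible networks in [13]. Let $Y$ be the span of $\Omega\cup A(\Omega)$, let $J:Y\to Y^\perp$ be a linear isometric embedding, and put $\varepsilon=1/(2K)$. For $x\in\Omega$, define

$$u_0x=x,\qquad u_1x=\varepsilon x+Jx,\qquad u_2x=\varepsilon Ax+Jx,\qquad u_3x=Ax. \tag{3.28}$$

These maps are bi-Lipschitz with constants depending only on $K$. For $j=1,2,3$, the pair $(u_j,u_{j-1})$ satisfies (2.1) on $\Omega$ with $\alpha=\varepsilon$, $1-\varepsilon^2K$, and $\varepsilon K^{-2}$, respectively. By Lemma 2.4, each $u_ju_{j-1}^{-1}$ extends to the required $M_j$. $\square$

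*Remark 3.11.* For the operators in Theorem 3.7(d1), the relative monotonicity hypothesis (B) of [2] can be met exactly when $\theta<\pi$. The hypothesis (C) of [3] can be met exactly when $\theta<3\pi/2$. No finite number of auxiliary operators in $\mathcal M$ covers a logarithmic spiral. The lower bounds hold without the slow variation condition (3.15), which is used only for the matching upper bound.

*Remark 3.12.* Theorem 3.7(d2) shows that the differentiability assumptions in the factorization theorems of [7, 8] cannot be replaced by Lipschitz continuity, even for perturbations of the identity with two-dimensional range. Theorem 3.7 also gives lower bounds on the depth of the networks in [14], which alternate strongly monotone and orthogonal layers. Our problem differs from factorization into maps of small distortion [5, 6, 15], since the operators in Theorem 3.7 can themselves have distortion arbitrarily close to $1$.
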